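\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pn}{\mathsf{P}_n}
\newcommand{\Qn}{\mathsf{Q}_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{On maximum of continuous Gaussian random field for almost every Gaussian perturbation of its log-variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:} Let $X$ be any a.s. continuous centered Gaussian field with unit variance on a compact metric space. We give it a standard deviation proportional to $\sigma_0e^{z}$. Here $\sigma_0$ is upper semicontinuous, and $z$ is a fixed path of a continuous Gaussian field whose canonical metric dominates that of $X$ up to a constant, for example of a small multiple of $X$. For almost every $z$, the tail of the maximum is equivalent to the normal tail times the square root of a Fredholm determinant. No local stationarity, regular variation or entropy bound is assumed. The determinant can differ from one only if the canonical metric has a rectifiable part. We also treat aperiodic homogeneous fields with no mean square derivative in any direction: for almost every linear $z$ we compare the tail with that of $X$ on the unit cube, again without regular variation. As an application, Laplace's method in a Banach space holds for every convex Lipschitz functional at almost every center.

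\section{Introduction.}

Kobelkov and Piterbarg \cite{KP} ask how little has to be assumed about a Gaussian field with a unique point of maximal variance in order to find the exact asymptotic behavior of the tail of its maximum. Beginning with \cite{Pickands} and \cite{PP}, such results have been derived by the Double Sum Method from a local model of the field. In \cite{book} the correlation and the variance behave like powers, and in \cite{DHL} they vary regularly. The papers \cite{HKP} and \cite{KP} admit much more general variances, but they keep a locally stationary, regularly varying correlation and require the rescaled variance to have a limit. They distinguish three cases. In the \emph{stationary like case} many small pieces of the parameter set contribute. In the \emph{transition case} the tail is a constant multiple of the normal tail, and in the \emph{Talagrand case} this constant is one.

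Recent work, see \cite{Novikov} and the survey \cite{DHR}, also starts from local models. For general fields, Talagrand \cite{Talagrand} characterized the last case, and Lifshits \cite{Lifshits} expressed the tail through the Laplace transform of the maximum.

Some assumption on the variance is unavoidable, since it may follow different power laws on alternating ranges of scales. We show that the local assumptions, on the correlation as well as on the variance, can be traded for a null set of variances.

\begin{condition}\label{C1}
$S$ is a compact metric space, $X$ and $Z$ are zero mean a.s. continuous Gaussian fields on $S$, and $\E X^2(t)=1$. The function $\sigma_0:S\to[0,\infty)$ is upper semicontinuous and not identically zero.
\end{condition}

Let $\gamma$ be the law of $Z$ in $C(S)$, and let $\|\cdot\|$ be the supremum norm. For $z\in C(S)$ put
\[
M(z)=\max_{S}(\log\sigma_0+z),\qquad f=M(z)-\log\sigma_0-z,\qquad \sigma_z=e^{-f}.
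\]
Thus $\sigma_z$ is $\sigma_0e^z$ normalized to have maximum one. Our object is
\[
P_z(u)=\Prob\Big(\sup_{t\in S}\sigma_z(t)X(t)>u\Big),\qquad u\to\infty .
\]
The path $z$ is frozen. This differs from the random variance models of \cite{HPZ}, where the probability is averaged over the variance. Write $d_X(s,t)=(\E(X(s)-X(t))^2)^{1/2}$, and let $\varphi$ and $\Psi$ be the standard normal density and tail.

\begin{condition}\label{C2}
For some $K>0$, $d_X\le Kd_Z$ on $S\times S$.
\end{condition}

This is no restriction on $X$: one may take for $Z$ a copy of $\delta X$, with $\delta>0$ arbitrarily small. Our main result is that under Conditions \ref{C1} and \ref{C2}, for $\gamma$-almost every $z$,
\begin{equation}\label{main1}
P_z(u)=(1+o(1))\sqrt{\det(I+B)}\;\Psi(u).
\end{equation}
Here $B=B(z)$ is a non-negative trace class operator on the reproducing kernel space $H$ of $X$. It is the second derivative of $M$: if $t_0$ is a maximum point of $\sigma_z$, then
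\begin{equation}\label{hess}
M(z+\eps h)=M(z)+\eps h(t_0)+\tfrac12\eps^2\ip{Bh}{h}+o(\eps^2),\qquad h\in H.
\end{equation}
We also show that the possible ranks of $B$ are determined by the rectifiable subsets of $(S,d_X)$. This separates the transition case from the Talagrand case.

The stationary like case can appear when the perturbation is smoother than the field. We treat it under the following alternative to Condition \ref{C2}.

\begin{condition}\label{C3}
$S\subset\R^d$, and $Z(t)=\ip{\zeta}{t}$ with a standard normal vector $\zeta$. The field $X$ is homogeneous and a.s. continuous on $\R^d$, and its correlation satisfies $r(t)<1$ for $t\ne0$. Its spectral measure $\mu$ satisfies $\int\ip{\lambda}{v}^2\mu(d\lambda)=\infty$ for all $v\neq0$.
\end{condition}

Now $z$ is a vector in $\R^d$ and $M$ is a convex function of it. Put $p(u)=\Prob(\max_{[0,1]^d}X>u)$. Under Conditions \ref{C1} and \ref{C3} we prove that, for Lebesgue almost every $z$,
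\begin{equation}\label{main2}
\lim_{u\to\infty}\frac{u^dP_z(u)}{p(u)}=(2\pi)^{d/2}\sqrt{\det M''(z)}.
\end{equation}
This is an asymptotic equivalence when the determinant is positive, and only an upper estimate when it vanishes. Regular variation of $1-r$ is needed to evaluate $p(u)$ by Pickands' theorem, but not for (\ref{main2}).

The analytic input is a differentiability property of $M$ in the spirit of Alexandrov's theorem, and we prove what we need of it in Section 3. For second derivatives of convex functions in infinite dimensions see the work of Bogachev and Goldys discussed in \cite{Bog2}, and \cite{Wang}. A probabilistic proof of the finite dimensional theorem is in \cite{Nguyen}. Two ideas are borrowed. Maximal functions of the Ornstein--Uhlenbeck semigroup replace the Hardy--Littlewood function, as in \cite{ABT}. A Lipschitz map is differentiated only along the range of the derivative of an inner map, as in \cite{ADM}. Almost sure uniqueness of the maximum point is well known \cite{KimP}.

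We use four standard facts. In the first three, $\Xi$ and $\Xi'$ are centered continuous Gaussian fields on a compact metric space, and $m$ is a function bounded from above, with values in $[-\infty,\infty)$, not identically $-\infty$.
\begin{enumerate}
\item[(F1)] If $d_\Xi\le d_{\Xi'}$, then $\E\sup(\Xi+m)\le\E\sup(\Xi'+m)$. This is the Sudakov--Fernique inequality \cite{AT}.
\item[(F2)] If $\var\Xi\le1$, then $\Prob(\sup(\Xi+m)>\E\sup(\Xi+m)+x)\le\Psi(x)$ for $x\geq0$. This follows from the isoperimetric inequality, as the median does not exceed the mean \cite{Kwapien}.
\item[(F3)] $\E\exp\sup(\Xi-\frac12\var\Xi+m)\le\exp\E\sup(\Xi+m)$. For $m=0$ this is Vitale's inequality \cite{Vitale}. In general, take for $\psi$ a maximum of finitely many affine functions in the inequality $\E\exp\inf_y(\psi(y)+\frac12|\zeta-y|^2)\le e^{\E\psi(\zeta)}$ of \cite{BG}, and pass to the limit.
\item[(F4)] A map $\kappa$ from $\R^n$ to a Hilbert space is differentiable at almost every $x$ at which $|\kappa(x+h)-\kappa(x)|=O(|h|)$. This is Stepanov's theorem \cite[3.1.9]{Federer}. Its proof, by Lipschitz extension and Rademacher's theorem, is the same for Hilbert valued maps.
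\end{enumerate}

\section{Homogeneous Gaussian fields}

In this section $X$ is as in Condition \ref{C3}. The two lemmas are used only for (\ref{main2}). Put $p_T(u)=\Prob(\max_TX>u)$ and $m_0=\E\max_{[0,1]^d}X$.

\begin{lemma}\label{shift}
For every non-empty compact subset $T$ of a unit cube, $u>m_0$ and $x\ge0$,
\[
p_T(u+x/u)\le e^{-(1-m_0/u)x}p_T(u).
\]
Moreover, $p(u+x/u)/p(u)\to e^{-x}$ locally uniformly in $x\geq0$.
\end{lemma}

\textbf{Proof:} Write $p_T(u)=\Psi(u-b(u))$. By Ehrhard's inequality \cite{Ehrhard}, $b$ is convex. By (F2) and $p_T\ge\Psi$, we have $0\le b\le m_0$ on $[m_0,\infty)$. Hence
\[
0\le b(u)-b(u')\le \frac{m_0(u'-u)}{u-m_0},\qquad u'>u>m_0 .
\]
The inequality follows from $\Psi(y+h)\le e^{-yh}\Psi(y)$, $h\ge0$, and the limit from $\Psi(y)\sim\varphi(y)/y$. \hfill$\square$

\begin{lemma}\label{blocks}
For every $\eta>0$ there is a parallelepiped $T$ of volume $|T|>0$ and diameter less than $\eta$ such that
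\[
\limsup_{u\to\infty}\frac{u^dp_{T/u}(u)}{p(u)}\le(1+\eta)|T|.
\]
\end{lemma}

\textbf{Proof:} We run the Double Sum Method on the low frequencies only. Split $X=X_1+X_2$ into independent homogeneous fields whose spectral measures are the restrictions of $\mu$ to $\{|\lambda|\le\omega\}$ and to its complement. Put $\Lambda=\int_{|\lambda|\le\omega}\lambda\lambda^\top\mu(d\lambda)$. By Condition \ref{C3} and Dini's theorem, the least eigenvalue of $\Lambda$ tends to infinity with $\omega$. Take $\omega$ so large that $\Lambda$ is invertible and $s^2:=\var X_1(0)\ge8/9$. Below, the constants $C_i$ depend on $d$ only, and $u$ is sufficiently large.

Consider the cells $D_j=u^{-1}\Lambda^{-1/2}(j+[0,1]^d)$, $j\in\mathbb Z^d$, and put
\[
E_j=\{\max_{D_j}X>u\},\qquad q=\Prob(E_0),\qquad N_j=\max_{D_j}X_2 .
\]
Evaluating $X_1$ at a maximum point of $X_2$ gives
\begin{equation}\label{qlow}
q\ge\E\Psi((u-N_0)/s).
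\end{equation}

Suppose that $|t-t'|\le1/\omega$ on $D_0\times D_j$. Let $V^*$ be the maximum of $V(t,t')=(X_1(t)+X_1(t'))/2$ over this set, and let $s_j^2$ be the maximal variance of $V$. The quantity $\E(X_1(t)-X_1(t'))^2$ is at most $|\Lambda^{1/2}(t-t')|^2$, and it is at least half of this when $|t-t'|\le1/\omega$. Therefore
\[
\tfrac12\le s_j^2\le s^2-(|j|-\sqrt d)_+^2/(8u^2).
\]
As in \cite[Section 2.1]{DHR}, regress $V$ on its value $V_0$ at a point of maximal variance. This gives $V^*\le|V_0|+\Theta/u$, where $\Theta$ is independent of $V_0$, and $\E e^{3\Theta}\le C_1$ by Dudley's bound and (F2). We use $\Psi(y-h)\le e^{yh}\varphi(y)/y$ and the fact that $e^{y^2/2}\Psi(y)$ decreases. For $u/2\le x\le3u/2$ they give
\[
\Prob(V^*>x)\le C_2\Psi(x/s_j)\le C_2e^{-(|j|-\sqrt d)_+^2/64}\,\Psi(x/s).
\]
On $E_0\cap E_j$ we have $V^*+\max(N_0,N_j)>u$. The variables $N_0$ and $N_j$ have the same law and are independent of $V^*$. Also $\Prob(|N_0|>u/2)\le\frac12e^{-u^2}$, because $\var X_2\le1/9$. So (\ref{qlow}) yields
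\begin{equation}\label{pair}
\Prob(E_0\cap E_j)\le2C_2e^{-(|j|-\sqrt d)_+^2/64}\,q+e^{-u^2}.
\end{equation}
The remaining pairs of cells in $[0,1]^d$ are at distance at least $1/(2\omega)$. Their number is polynomial in $u$. By (F2) and $r<1$, they contribute $o(\Psi(u))$ in total.

Take $T=\Lambda^{-1/2}[0,N]^d$ with an integer $N$. By (\ref{pair}) and the second moment inequality, $p_{T/u}(u)\ge N^dq/C_3$. The unit cube contains $n_u\sim u^d/|T|$ blocks of the tiling by $T/u$. At most $dN^{d-1}|j|$ cells leave a given block under the shift by $j$. Hence Bonferroni's inequality gives
\[
p(u)\ge n_u\big(p_{T/u}(u)-C_4N^{d-1}q\big)-o(\Psi(u))\ge(1-C_3C_4/N-o(1))\,n_u\,p_{T/u}(u).
\]
Choose first $N$ and then $\omega$ large. \hfill$\square$

\section{Non-homogeneous Gaussian fields}

In this section Condition \ref{C1} is in force, except that the variance of $X$ need not be one. We begin with a maximal inequality.

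\begin{lemma}\label{maximal}
Let $Y$ be a centered Gaussian element of $C(S)$ with law $\nu$, and let $\psi:C(S)\to\R$ be convex and $1$-Lipschitz. Then for all $\lambda>0$,
\[
\nu\Big\{y:\ \sup_{\eps>0}\frac{\E\psi(y+\eps Y)-\psi(y)}{\eps^2}>\lambda\Big\}\le\frac{4\E\|Y\|}{\lambda}.
\]
\end{lemma}

\textbf{Proof:} The operators $U_s\psi(y)=\E\psi(e^{-s}y+\sqrt{1-e^{-2s}}\,Y)$ form a Markov semigroup preserving $\nu$. Put $\psi_s=(U_s\psi-\psi)/s$. By Jensen's inequality $U_s\psi(y)\ge\psi(e^{-s}y)$, so $\psi_s(y)\ge-\|y\|$. Since $\int\psi_s\,d\nu=0$, we get $\int\psi_s^+d\nu\le\E\|Y\|$.

We have $\psi_{js}=j^{-1}\sum_{i=0}^{j-1}U_s^i\psi_s$. Hopf's maximal ergodic inequality \cite{Krengel} therefore gives
\[
\nu\{\sup_j\psi_{js}>\lambda\}\le\lambda^{-1}\int\psi_s^+d\nu\le\E\|Y\|/\lambda .
\]
Let $s=2^{-k}\to0$. By continuity in $s$, the same bound holds for $\psi^*=\sup_{s>0}\psi_s^+$.

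If $\eps^2=1-e^{-2s}\le1/2$, then $s\le\eps^2$ and
\[
\E\psi(y+\eps Y)-\psi(y)\le s\psi_s(y)+s\|y\|\le\eps^2(\psi^*(y)+\|y\|).
\]
If $\eps^2>1/2$, the left side is at most $\sqrt2\,\eps^2\E\|Y\|$. We may assume $\lambda>4\E\|Y\|$. Then the set in question lies in $\{\psi^*>\lambda/2\}\cup\{\|y\|>\lambda/2\}$. \hfill$\square$

\medskip
Let $H$ and $G$ be the reproducing kernel spaces of $X$ and $Z$, with kernels $k_t$ and $g_t$. We write $\ip{X}{\cdot}$ and $\ip{Z}{\cdot}$ for the associated isonormal processes, so that $X(t)=\ip{X}{k_t}$. Orthonormalizing a sequence of the $g_t$, we obtain a basis $(\phi_i)$ of $G$ and an expansion $Z=\sum\zeta_i\phi_i$. The $\zeta_i$ are independent standard normal variables and are continuous linear functionals of $Z$. The remainders $Z_n=\sum_{i>n}\zeta_i\phi_i$ satisfy $\E\|Z_n\|\to0$, see \cite{Bog}. Let $\Pn$ be the projection of $G$ onto the span of $\phi_1,\dots,\phi_n$, and let $\Qn=I-\Pn$.

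The set of maximum points of $\log\sigma_0+y$ is non-empty and compact, and it has closed graph as a function of $y\in C(S)$. Fix a Borel selection $\tau(y)$ from it. For a given $z$ put $t_0=\tau(z)$, and for $\eps>0$ put
\[
v_t=\frac{g_t-g_{t_0}}{\eps},\qquad w_t=\frac{k_t-k_{t_0}}{\eps},\qquad c_t=\frac{f(t)}{\eps^2}.
\]
The dependence on $\eps$ is suppressed, and points with $f(t)=\infty$ are disregarded. Define
\[
R_\eps(y)=\frac{M(z+\eps y)-M(z)-\eps y(t_0)}{\eps^2}=\max_t\Big[\frac{y(t)-y(t_0)}{\eps}-c_t\Big].
\]
This function is convex and non-negative, and $R_\eps(0)=0$. Finally, let
\[
\Delta_n=\Delta_n(z)=\sup_{\eps>0}\E R_\eps(Z_n),\qquad n\ge0,
\]
where $z$ stays fixed under the expectation. By scaling, $\E R_\eps(\lambda Z_n)\le\lambda^2\Delta_n$.

The next lemma takes the place of the local conditions of \cite{KP}.

\begin{lemma}\label{geom}
We have
\begin{equation}\label{weak}
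\gamma\{\Delta_n>\lambda\}\le4\E\|Z_n\|/\lambda .
\end{equation}
For $\gamma$-almost every $z$, $\Delta_0<\infty$, $\Delta_n\downarrow0$, and there is a non-negative trace class operator $A$ on $G$ with the following properties.
\begin{enumerate}
\item[(a)] $|\Qn v_t|^2\le20\Delta_nc_t$ for all $n\ge0$, $\eps$ and $t$.
\item[(b)] Every sequence of pairs $(\eps,t)$ with $\eps\to0$ and $c_t$ bounded has a subsequence along which $v_t\to A^{1/2}x$ and $\lim c_t\ge\frac12|x|^2$, for some $x\in G$.
\item[(c)] For $h\in G$ and $t=\tau(z+\eps h)$, we have $v_t\to Ah$ and $c_t\to\frac12\ip{Ah}{h}$ as $\eps\to0$.
\item[(d)] Under Condition \ref{C2} there is a linear operator $D:G\to H$ of norm at most $K$ such that $\sup_{c_t\le L}|w_t-Dv_t|\to0$ as $\eps\to0$, for every $L$.
\end{enumerate}
Moreover, $\int\tr A\,d\gamma\le\E\max_SZ$.
\end{lemma}

\textbf{Proof:} To get (\ref{weak}), condition on the first $n$ coordinates of $z$ and apply Lemma \ref{maximal} with $Y=Z_n$. By Jensen's inequality $\Delta_n$ decreases in $n$. So almost everywhere it is finite and tends to zero.

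Let $h\in\Qn G$. Then $|h|Z_n$ is the sum of $\zeta h$, with $\zeta$ standard normal, and an independent centered field. Hence $\E R_\eps(\zeta h)\le\Delta_n|h|^2$. By convexity $R_\eps(\zeta h)\ge\zeta R_\eps(h)$ when $\zeta\ge1$, and $\E(\zeta;\zeta\ge1)=\varphi(1)>1/5$. Thus
\[
\ip{h}{v_t}-c_t\le R_\eps(h)\le5\Delta_n|h|^2 .
\]
Optimizing in $h$ gives (a).

If $h\in G$ and $t=\tau(z+\eps h)$, then $c_t\le\ip{h}{v_t}$. By (a),
\begin{equation}\label{calm}
|v_t|\le20\Delta_0|h|,\qquad c_t\le20\Delta_0|h|^2 .
\end{equation}
So (F4) applies to the map $y\mapsto g_{\tau(y)}$ on almost every translate of $\Pn G$. Under Condition \ref{C2} it also applies to $y\mapsto k_{\tau(y)}$. Let $G_0$ be the set of finite rational combinations of the $\phi_i$. By Fubini's theorem, for almost every $z$ and all $h\in G_0$ the limits
\[
v(h)=\lim_{\eps\downarrow0}v_{\tau(z+\eps h)},\qquad w(h)=\lim_{\eps\downarrow0}w_{\tau(z+\eps h)}
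\]
exist and are additive in $h$; the second is asserted only under Condition \ref{C2}. (The set of such $z$ is coanalytic, hence measurable.)

By (\ref{calm}), $v(\cdot)$ extends to a bounded operator on $G$. Let $A$ be its symmetric part. The convex function $s\mapsto M(z+sh)$ has the subgradient $\ip{h}{g_{\tau(z+sh)}}$. Integrating it, we get
\begin{equation}\label{quad}
R_\eps(h)\to\tfrac12\ip{Ah}{h}
\end{equation}
for $h\in G_0$. By (\ref{calm}) the $R_\eps$ are uniformly Lipschitz on bounded subsets of $G$. So (\ref{quad}) holds on $G$, and $A\ge0$.

Apply Fatou's lemma to $R_\eps(Z-Z_n)$, use Jensen's inequality, and let $n\to\infty$. This gives $\frac12\tr A\le\liminf\E R_\eps(Z)\le\Delta_0$. Furthermore,
\[
\int\E R_\eps(Z)\,d\gamma=\eps^{-2}\,\E\big[M(\sqrt{1+\eps^2}\,Z)-M(Z)\big]\le\tfrac12\E\max_S Z .
\]
Another use of Fatou's lemma proves the last assertion of the lemma.

In (b), the vectors $v_t$ form a relatively compact set, by (a) and $\Delta_n\to0$. If $(v,c)$ is a limit of $(v_t,c_t)$, then (\ref{quad}) gives $\ip{h}{v}-c\le\frac12|A^{1/2}h|^2$ for all $h$. Hence $|\ip{h}{v}|\le\sqrt{2c}\,|A^{1/2}h|$, so $v=A^{1/2}x$ with $|x|^2\le2c$.

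In (c), $c_t$ is bounded by (\ref{calm}). Any limit provided by (b) satisfies
\[
\tfrac12|A^{1/2}h|^2=\ip{h}{v}-c\le\ip{A^{1/2}h}{x}-\tfrac12|x|^2 .
\]
This forces $x=A^{1/2}h$ and $c=\frac12|x|^2$. In particular $v(h)=Ah$.

Under Condition \ref{C2} we have $|w(h)|\le K|Ah|$ on $G_0$. So $w(h)=DAh$ for some $D$ of norm at most $K$. Take a sequence as in (b) with $v_t\to v$. The vector $v$ lies in the closure of $AG_0$. For $h\in G_0$ and $t'=\tau(z+\eps h)$ we have $|w_t-w_{t'}|\le K|v_t-v_{t'}|$. Therefore $\limsup|w_t-Dv|\le2K|v-Ah|$. The right side can be made arbitrarily small, and (d) follows. \hfill$\square$

\medskip
For the rest of this section assume Condition \ref{C2} and fix $z$ as in Lemma \ref{geom}. Put
\[
J=DA^{1/2},\qquad B=JJ^*=DAD^*,\qquad \Delta=K^2\Delta_0 .
\]
The operator $J$ is Hilbert--Schmidt. By (a) and (F1),
\begin{equation}\label{Xbound}
|w_t|^2\le20\Delta c_t,\qquad \E R_\eps(\lambda X)\le\lambda^2\Delta .
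\end{equation}
For $h\in H$, the maximum $R_\eps(h)=\max_t(\ip{h}{w_t}-c_t)$ is attained where $c_t\le20\Delta|h|^2$. By (b)--(d) it tends to $\sup_x(\ip{h}{Jx}-\frac12|x|^2)=\frac12\ip{Bh}{h}$. This is (\ref{hess}).

The following is our counterpart of the local lemma of the Double Sum Method. Let
\[
W_\eps(\theta)=\max_t\big[\ip{X}{w_t}-c_t-\tfrac{\theta}{2}|w_t|^2\big].
\]

\begin{lemma}\label{local}
For $\theta\ge0$, $W_\eps(\theta)$ converges in probability as $\eps\to0$ to a variable $W(\theta)\ge0$. The limit is continuous in $\theta$, and
\[
\E e^{\theta W(\theta)}=\sqrt{\det(I+\theta B)} .
\]
With $\kappa=(1+20\Delta)^{-1}$ we have, for all $\eps$,
\begin{equation}\label{UI}
\E e^{(\theta+\kappa)W_\eps(\theta)}\le e^{2(\theta+\kappa)\Delta}.
\end{equation}
This bound remains true if $\ip{X}{w_t}$ is replaced by $\ip{X}{\Pi w_t}$, where $\Pi$ is an orthogonal projection of $H$.
\end{lemma}

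\textbf{Proof:} The vector $\chi=\sum_i\ip{X}{J\phi_i}\phi_i$ is a Gaussian element of $G$ with covariance $J^*J$. Define
\begin{equation}\label{W}
W(\theta)=\sup_{x\in G}\big[\ip{\chi}{x}-\tfrac12|x|^2-\tfrac\theta2|Jx|^2\big]=\tfrac12\ip{(I+\theta J^*J)^{-1}\chi}{\chi}.
\end{equation}
If $b_i$ are the eigenvalues of $B$, this has the law of $\frac12\sum b_i(1+\theta b_i)^{-1}\zeta_i^2$, with independent standard normal $\zeta_i$. The determinant formula follows.

\emph{Truncation.} Let $T_L=\{t:c_t\le L\}$. Since $W_\eps(\theta)\ge0$, a maximum point outside $T_L$ would have $\ip{X}{w_t}\ge c_t>L$, and then $R_\eps(2X)>L$. By (\ref{Xbound}) this has probability at most $4\Delta/L$. In (\ref{W}) the maximum point satisfies $|x|\le|\chi|$. So it suffices to prove convergence, for each $L>0$, with the maxima restricted to $t\in T_L$ and to $|x|^2\le2L$.

\emph{Linearization.} Put $e_t=w_t-D\Pn v_t$. We claim that
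\begin{equation}\label{lin}
\limsup_{\eps\to0}\E\sup_{T_L}|\ip{X}{e_t}|\le16K\sqrt{L\Delta_n}.
\end{equation}
By (d), $|w_t-Dv_t|\le\eta$ on $T_L$, where $0<\eta=\eta(\eps)\to0$. The increments of $w_t-Dv_t$ are also at most $2K|v_t-v_s|$. Since $e_t=(w_t-Dv_t)+D\Qn v_t$, for $s,t\in T_L$ we get
\[
|e_t-e_s|^2\le8\min\big(\eta^2,K^2|\Pn(v_t-v_s)|^2\big)+10K^2|\Qn(v_t-v_s)|^2 .
\]
Let $U$ be a Gaussian field on $\Pn G$ with covariance $e^{-|x-y|^2}$, independent of $Z$. It satisfies $d_U^2(x,y)\ge\min(1,|x-y|^2)$. By (F1),
\[
\E\sup_{T_L}\ip{X}{e_t}\le3\eta\,\E\sup_{T_L}U(K\Pn v_t/\eta)+4K\,\E\sup_{T_L}\ip{Z}{\Qn v_t}.
\]
The $v_t$ are bounded on $T_L$, so the first term is $O(\eta\sqrt{\log(1/\eta)})$ for fixed $n$. On $T_L$ we have $\lambda\ip{Z}{\Qn v_t}\le R_\eps(\lambda Z_n)+L$ for every $\lambda>0$. Hence the last expectation is at most $\inf_\lambda(\lambda\Delta_n+L/\lambda)=2\sqrt{L\Delta_n}$. As $e_{t_0}=0$, symmetry gives (\ref{lin}).

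\emph{Passage to the limit.} For each outcome, $v\mapsto\ip{X}{D\Pn v}$ is a continuous linear functional. We claim that pathwise
\[
\max_{T_L}\big[\ip{X}{D\Pn v_t}-c_t-\tfrac\theta2|w_t|^2\big]\to\sup_{|x|^2\le2L}\big[\ip{X}{D\Pn A^{1/2}x}-\tfrac12|x|^2-\tfrac\theta2|Jx|^2\big].
\]
The upper bound follows from (b) and (d). The lower bound follows from (c) and (d) for $x=A^{1/2}h$ with $|x|^2<2L$. Such $x$ suffice, since a component in the kernel of $A$ only lowers the expression.

Write $\ip{X}{D\Pn A^{1/2}x}=\ip{\chi_n}{x}$. Then $\E|\chi-\chi_n|^2\le K^2\tr(\Qn A\Qn)\to0$. Letting $n\to\infty$ and using (\ref{lin}), we obtain the convergence in probability.

\emph{Exponential moment.} Let $\lambda=\theta+\kappa$. By (\ref{Xbound}), $c_t+\frac\theta2|w_t|^2\ge\frac12c_t+\frac\lambda2|\Pi w_t|^2$. Apply (F3) to $\Xi(t)=\lambda\ip{X}{\Pi w_t}$ and $m(t)=-\lambda c_t/2$, and then apply (F1). The result is the bound $\exp(\frac\lambda2\E R_\eps(2X))\le e^{2\lambda\Delta}$. \hfill$\square$

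\section{Gaussian fields with perturbed variance.}

\subsection{Stationary like case.}

\begin{proposition}\label{stat}
Under Conditions \ref{C1} and \ref{C3}, relation (\ref{main2}) holds for almost every $z\in\R^d$.
\end{proposition}

\textbf{Proof:} Enlarge $S$ to a cube, putting $\sigma_0=0$ on the added part. Then $G=\R^d$ and $g_t=t$. For almost every $z$, assertions (a)--(c) of Lemma \ref{geom} hold, $\tau$ is differentiable at $z$ with $\tau'(z)=A=M''(z)$, and $\det M''$ is approximately continuous at $z$. Fix such a $z$ and take $\eps=1/u$.

\emph{Upper bound.} Put $I(v)=\inf\{\frac12|x|^2:A^{1/2}x=v\}$. This function is lower semicontinuous and grows at least quadratically. Also $\int e^{-I}dv=(2\pi)^{d/2}\sqrt{\det A}$, whether or not $A$ is invertible.

Tile $\R^d$ by translates $T_j$ of the parallelepiped of Lemma \ref{blocks}, and let $x_j=\inf\{c_t:v_t\in T_j\}$. By (b), $\liminf_{u\to\infty} x_j\ge\min_{T_j}I$. By (a), $x_j$ grows at least quadratically in the distance from $T_j$ to zero, uniformly in $u$. Since $u/\sigma_z(t)\ge u+c_t/u$, we have $P_z(u)\le\sum_jp_{T/u}(u+x_j/u)$. Lemmas \ref{shift} and \ref{blocks} give
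\[
\limsup\frac{u^dP_z(u)}{p(u)}\le(1+\eta)|T|\sum_je^{-\min_{T_j}I}\le(1+\eta)\int\max_{|v'-v|\le\eta}e^{-I(v')}\,dv .
\]
Let $\eta\to0$.

\emph{Lower bound.} We may assume $\det A>0$. Let $V$ be the cube of side $2\delta$ centered at $t_0$. Let $t^*$ be a maximum point of $X$ on $[0,1]^d$. For every $y$, the event $\{\sup_S\sigma_z(t)X(t+y)>u\}$ has probability $P_z(u)$. It occurs for all $y=t^*-t$ with $t\in S\cap V$ and $\sigma_z(t)X(t^*)>u$. Integrating over $y\in[0,1]^d-V$, we get
\[
(1+2\delta)^dP_z(u)\ge\int_{S\cap V}p(u/\sigma_z(t))\,dt .
\]
The map $\tau$ is injective on the set where it has an invertible derivative. Indeed, $\tau(z_1)=\tau(z_2)$ makes $M$ affine on $[z_1,z_2]$. So we may substitute $t=\tau(z+h/u)$ by the area formula \cite[3.1.8, 3.2.5]{Federer}. For fixed $L$ and large $u$, the integral is at least
\[
u^{-d}\int_{|h|\le L}p\big(ue^{f(\tau(z+h/u))}\big)\det M''(z+h/u)\,dh .
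\]
By (c) and Lemma \ref{shift}, the integrand divided by $p(u)$ tends in measure to $e^{-\ip{Ah}{h}/2}\det A$. Apply Fatou's lemma, then let $L\to\infty$ and $\delta\to0$. \hfill$\square$

\subsection{The transition case}

\begin{proposition}\label{trans}
Let Conditions \ref{C1} and \ref{C2} hold, and let $z$ be as in Lemma \ref{geom}. Then for every $\rho>0$, as $\eps\to0$,
\begin{equation}\label{add}
\pi_\eps(\rho):=\Prob\big(\max_S(\eps X-f)>\rho\big)=(1+o(1))\sqrt{\det(I+\rho B)}\;\Psi(\rho/\eps).
\end{equation}
Moreover, (\ref{main1}) holds.
\end{proposition}

\textbf{Proof:} Let $\xi=X(t_0)$, and let $\Pi$ be the projection of $H$ onto the orthogonal complement of $k_{t_0}$. Define $\widetilde W_\eps(\theta)$ as $W_\eps(\theta)$, with $\ip{X}{\Pi w_t}$ in place of $\ip{X}{w_t}$. This random function is independent of $\xi$. Since $|k_t|=1$, we have $\ip{w_t}{k_{t_0}}=-\eps|w_t|^2/2$. Hence
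\[
\widetilde W_\eps(\theta)=W_\eps(\theta-\eps\xi),\qquad \max_S(\eps X-f)=\eps\xi+\eps^2\widetilde W_\eps(\eps\xi).
\]
The function $W_\eps$ is non-increasing in $\theta$, and $W$ is continuous. So Lemma \ref{local} gives $\widetilde W_\eps(\theta_\eps)\to W(\rho)$ in probability whenever $\theta_\eps\to\rho$.

Take $\eta=\frac12\min(\rho,\kappa)$. Conditioning on $\eps\xi=\rho-\eps^2s$ gives
\[
\pi_\eps(\rho)=\Psi\Big(\frac\rho\eps\Big)+\eps\varphi\Big(\frac\rho\eps\Big)\int_0^{\eta/\eps^2}e^{\rho s-\eps^2s^2/2}\,\Prob\big(\widetilde W_\eps(\rho-\eps^2s)>s\big)\,ds+r_\eps .
\]
Here $0\le r_\eps\le\Prob(\eps X\in\mathcal F)$, with the closed set
\[
\mathcal F=\{y\in C(S):\ \max_S(y-f)\ge\rho,\ y(t_0)\le\rho-\eta\}.
\]
By (\ref{UI}) with $\theta=\rho-\eta$, the integrand is at most a constant times $e^{-\kappa s/2}$. Also $\eps\varphi(\rho/\eps)\sim\rho\Psi(\rho/\eps)$. So the sum of the first two terms, divided by $\Psi(\rho/\eps)$, tends to
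\[
1+\rho\int_0^\infty e^{\rho s}\,\Prob(W(\rho)>s)\,ds=\E e^{\rho W(\rho)}=\sqrt{\det(I+\rho B)} .
\]

By the large deviation upper bound for Gaussian measures \cite{Bog}, $\limsup\eps^2\log r_\eps\le-\frac12\inf_{\mathcal F\cap H}|h|^2$. The infimum is attained if it is finite, because balls of $H$ are compact in $C(S)$. Suppose $h\in\mathcal F\cap H$ and $|h|\le\rho$. Then $\ip{h}{k_t}\ge\rho+f(t)$ for some $t$, which forces $f(t)=0$ and $h=\rho k_t$. By (\ref{Xbound}), $k_t=k_{t_0}$. So $h(t_0)=\rho$, a contradiction. Thus $r_\eps=o(\Psi(\rho/\eps))$, and (\ref{add}) is proved.

Since $e^f\ge1+f$, we have $P_z(u)\le\pi_{1/u}(1)$. For $\beta>1$ choose $\delta>0$ such that $e^x\le1+\beta x$ on $[0,\delta]$. Then
\[
P_z(u)\ge\pi_{1/(\beta u)}(1/\beta)-\Prob\big(\max_SX>(1+\delta)u\big).
\]
The last term is $o(\Psi(u))$ by (F2). Apply (\ref{add}) and let $\beta\downarrow1$ to get (\ref{main1}). \hfill$\square$

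\subsection{Talagrand case.}

This is the case $B=0$. We say that $X$ has a \emph{$j$-dimensional rectifiable part} if $\{k_t:t\in S\}\subset H$ contains a bi-Lipschitz image of a compact subset of $\R^j$ of positive measure. This depends only on $d_X$.

\begin{proposition}\label{rank}
Let $X$ be as in Condition \ref{C1}, and let $j\ge1$. The following are equivalent.
\begin{enumerate}
\item[(i)] On some closed $S'\subset S$ there are $\sigma_0$ and $Z$ satisfying Conditions \ref{C1} and \ref{C2} for which $\gamma\{\rank B\ge j\}>0$.
\item[(ii)] $X$ has a $j$-dimensional rectifiable part.
\end{enumerate}
\end{proposition}

\textbf{Proof:} Assume (i). We have $\rank B\le\rank DA$. So there is a span $V$ of $j$ of the basis vectors $\phi_i$ on which $DA$ is injective with positive probability. By Fubini's theorem and (F4), on some translate of $V$ the map $y\mapsto k_{\tau(y)}$ has an injective derivative on a set of positive measure. At each point $y$ of this set there is an integer $N$ with
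\[
|h|/N\le|k_{\tau(y+h)}-k_{\tau(y)}|\le N|h|,\qquad h\in V,\ |h|<1/N .
\]
One value of $N$ serves on a subset of positive outer measure and diameter less than $1/N$. The map is bi-Lipschitz on this subset. It extends to the closure because $\{k_t\}$ is compact.

Assume (ii), with a compact $\mathcal E\subset\R^j$. Let $S'$ be the set of $t$ for which $k_t$ lies in the image of $\mathcal E$, and let $x(t)\in\mathcal E$ be the preimage of $k_t$. Take $Z(t)=\ip{\zeta}{x(t)}$ and $\sigma_0(t)=e^{-|x(t)|^2/2}$. Then $G=\R^j$ and
\[
M(z)=\tfrac12|z|^2-\tfrac12\operatorname{dist}^2(z,\mathcal E).
\]
So $A=I$ at almost every density point of $\mathcal E$. The lower Lipschitz bound makes $D$ injective there, and $\rank B=j$. \hfill$\square$

\begin{remark}
Suppose that $d_X$ is comparable to $d_0^{\,\theta}$, where $d_0$ is a metric and $0<\theta<1$. Then $X$ has no rectifiable part. Otherwise $|x-y|^{1/\theta}$ would be comparable to a metric on a linear set of positive measure. Near a density point, an interval of length $l$ can be crossed within the set in $N$ steps of length at most $2l/N$. This gives $l^{1/\theta}\le CN(2l/N)^{1/\theta}$, which fails for large $N$. In particular, $B=0$ almost everywhere if $d_X^2(s,t)\asymp\sum|s_i-t_i|^{\alpha_i}$ with all $\alpha_i<2$.
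\end{remark}

\subsection{Main result}

\begin{theorem}\label{main}
Let Condition \ref{C1} hold. For $\gamma$-almost every $z$, all maximum points of $\sigma_z$ are at $d_Z$-distance zero from each other, and the following assertions hold.
\begin{itemize}
\item Under Condition \ref{C2}, expansion (\ref{hess}) defines a non-negative trace class operator $B$, and
\[
P_z(u)=(1+o(1))\sqrt{\det(I+B)}\;\Psi(u),\qquad u\to\infty .
\]
Also, for a finite $\Delta=\Delta(z)$,
\[
\Psi(u)\le P_z(u)\le\Psi(u-\Delta/u)\quad\text{for all }u>\sqrt\Delta .
\]
Here $\int\tr B\,d\gamma\le K^2\E\max_SZ$ and $\gamma\{\Delta>\lambda\}\le4K^2\E\|Z\|/\lambda$.
\item Under Condition \ref{C2}, if $X$ has no $j$-dimensional rectifiable part, then $\rank B<j$. For $j=1$ this gives $P_z(u)=(1+o(1))\Psi(u)$.
\item Under Condition \ref{C3},
\[
P_z(u)=\big((2\pi)^{d/2}\sqrt{\det M''(z)}+o(1)\big)\,u^{-d}\,\Prob\big(\max_{[0,1]^d}X>u\big).
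\]
\end{itemize}
\end{theorem}

\textbf{Proof:} The assertion on maximum points is Lemma \ref{geom}(a) with $n=0$. The bounds on $\tr B$ and $\Delta$ come from the same lemma, since $\tr B\le K^2\tr A$. The asymptotic relations and the rank bound are Propositions \ref{stat}--\ref{rank}. Evaluation at $t_0$ gives $P_z(u)\ge\Psi(u)$. By (\ref{Xbound}), $\E\max(X-uf)\le\Delta/u$. So (F2) gives
\[
P_z(u)\le\Prob\big(\max_S(X-uf)>u\big)\le\Psi(u-\Delta/u).\qquad\square
\]

\section{Examples and discussion.}

\subsection{Example 1. Mean square Lipschitz fields.}

Let $S\subset\R^d$ and $d_X(s,t)\le K|s-t|$. Then $Z(t)=\ip{\zeta}{t}$ satisfies Condition \ref{C2}. So (\ref{main1}) holds for the normalized standard deviation $\sigma_0(t)e^{\ip{z}{t}}$ and Lebesgue almost every $z$. Nothing is required of the boundary of $S$, and the maximum point may lie on it.

Suppose that $X$ is smooth, with gradient covariance $\Lambda$ at $t_0$, and that $t_0$ is an interior non-degenerate minimum of a smooth $f$. Then $A=f''(t_0)^{-1}$ and $D^*D=\Lambda$. For $d=1$, $1-r\sim at^2$ and $1-\sigma_z\sim bt^2$, the constant is $\sqrt{1+a/b}$. This is the classical Piterbarg constant for $\alpha=2$.

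\subsection{Example 2. An operator of infinite rank.}

Let $S$ be the countable product of unit circles in $\R^2$, and let $X(t)=\sum a_n\ip{\xi_n}{t_n}$. Here the $\xi_n$ are independent standard normal vectors, $a_n>0$, $\sum a_n^2=1$ and $\sum a_n<\infty$. The covering numbers of $(S,d_X)$ grow faster than any power. Take $\sigma_0=1$ and let $Z$ be a copy of $X$, with coefficients $z_n\in\R^2$. Then $M(z)=\sum a_n|z_n|$, so for almost every $z$,
\[
P_z(u)=(1+o(1))\prod_{n=1}^\infty\Big(1+\frac{a_n}{|z_n|}\Big)^{1/2}\Psi(u).
\]

\subsection{On Laplace's method in Banach spaces.}

The classical results, see \cite{ER} and \cite{PF}, assume that the functional or the boundary is smooth near the dominating point. For Lipschitz functionals on $\R^d$, the order of the worst case error in the logarithmic asymptotics is found in \cite{CD}. For convex functionals and sets, smoothness can be dropped at almost every center.

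\begin{proposition}\label{banach}
Let $Y$ be a centered Gaussian element of a separable Banach space, with law $\nu$ and Cameron--Martin space $H$. Fix a point $x_0$, and write $x=x_0+y$. Second derivatives are taken along $H$, as in (\ref{hess}).
\begin{enumerate}
\item[(i)] Let $F$ be convex and Lipschitz, and let $V(x)=\sup_{h\in H}(F(x+h)-\frac12|h|^2)$. For $\nu$-almost every $y$,
\[
\E e^{F(x+\eps Y)/\eps^2}\sim\sqrt{\det(I+V''(x))}\;e^{V(x)/\eps^2},\qquad\eps\to0 .
\]
\item[(ii)] Let $C$ be a closed convex set, and let $\rho(x)=\inf\{|h|:h\in H,\ x+h\notin C\}$. For $\nu$-almost every $y$ such that $x$ is interior to $C$ and $\rho(x)<\infty$,
\[
\Prob(x+\eps Y\notin C)\sim\sqrt{\det(I-\rho(x)\rho''(x))}\;\Psi(\rho(x)/\eps),\qquad\eps\to0 .
\]
\end{enumerate}
\end{proposition}

\textbf{Proof:} (i) Write $F=\max_{l\in S}(l-F^*(l))$, where $S$ is a ball of the dual space with the weak* topology and $F^*$ is the conjugate function. Take $X(l)=l(Y)$, let $Z$ be a copy of $X$, and put
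\[
\log\sigma_0(l)=l(x_0)-F^*(l)+\tfrac12|k_l|^2 .
\]
For $z(l)=l(y)$ we have $M(z)=V(x)$ and
\[
F(x+\eps Y)=V(x)+\max_l\big[\eps X(l)-\tfrac12|k_l|^2-f(l)\big].
\]
The Cameron--Martin shift by $k_{t_0}/\eps$ turns the expectation into $e^{V(x)/\eps^2}\E e^{W_\eps(1)}$. Now apply Lemma \ref{local}; uniform integrability follows from (\ref{UI}).

(ii) After a translation, zero is interior to $C$. Then $C$ is the intersection of the half-spaces $\{l\le1\}$ over the weak* compact polar set $C^\circ$. With $s(l)^2=\E\,l(Y)^2$ we have $\rho(x)=\inf_{C^\circ}(1-l(x))/s(l)$. For each rational $\delta>0$, apply (\ref{add}) on the set $\{l\in C^\circ:s(l)\ge\delta\}$, if it is non-empty. Take $X(l)=l(Y)/s(l)$, a copy $Z$ of $X$, and $\log\sigma_0(l)=(l(x_0)-1)/s(l)$.

Near an interior point $x$ we have $1-l\ge\eta>0$ for all $l\in C^\circ$. Choose $\delta<\eta/(2\rho(x))$. Then $M=-\rho$ near $x$, and the retained functionals contribute $\pi_\eps(\rho(x))$. By (F2), those with $s(l)<\delta$ contribute at most $\Psi(2\rho(x)/\eps-O(1))$. \hfill$\square$

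\subsection{On the conditions.}

Theorem \ref{main} says nothing about an individual variance, so it complements the local theory and does not contain it.

Condition \ref{C2} cannot be weakened to $d_X\le Kd_Z^{\,\theta}$ with any $\theta<1$. To see this, take $r(t)=e^{-|t|^{2\theta}}$, a linear $Z$, and $\sigma_0(t)=e^{-|t|^2/2}$ on the unit ball. Then $M''(z)=I$ for $|z|<1$. By (\ref{main2}) and Pickands' theorem, $P_z(u)/\Psi(u)$ grows like $u^{d/\theta-d}$ for almost all such $z$.

Homogeneous fields that are differentiable in some directions but not in others are covered by (\ref{main1}), with a dominating $Z$. We have not treated linear perturbations of their variance.

\end{document}
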